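\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A short convergence proof for the preconditioned augmented Lagrangian
method in semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Tang and Toh's convergence theorem for the
preconditioned augmented Lagrangian method (ALM) in convex semidefinite
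programming (SDP). The theorem allows inexact subproblem solutions and weight
matrices that vary freely above a fixed positive lower bound. Our proof uses the
minimum of the ordinary Lagrangian over a ball containing the iterates and a
feasible point. This restricted dual function is bounded above, and each iteration
raises it by a multiple of the squared constraint residual, up to a summable
error. The hypotheses and the conclusion of the theorem are unchanged.
\end{abstract}

\bigskip
\noindent{\bf keywords:} Semidefinite programming, Augmented Lagrangian method,
Variable metric, Dual ascent

\section{Introduction}\label{sec:intro}

Write $\bS^n$ for the space of real symmetric matrices of order $n$ and $\bS^n_+$
for its positive semidefinite cone. We study the SDP problem
\begin{equation}\label{SDPG}
\min\left\{f(X):\ \cA(X)=b,\ \cB(X)\in\cP,\ X\in\bS^n_+\right\}.\tag{SDPG}
\end{equation}
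Here $f:\bS^n\to\R$ is convex and continuously differentiable, the maps
$\cA:\bS^n\to\R^m$ and $\cB:\bS^n\to\R^p$ are linear, $b\in\R^m$, and
$\cP\subset\R^p$ is closed and convex.

Large instances are often solved by applying ALM to the factorization
$X=RR^\top$ of Burer and Monteiro~\cite{BM}. To cope with ill-conditioned
constraints, Tang and Toh~\cite{TT} introduced a preconditioned ALM (PALM), which
measures $\cA(X)-b$ in a norm that is chosen anew at every iteration. They proved
that its KKT residual tends to zero when the problem is feasible, the subproblem
errors are summable, the primal iterates are bounded, and the weight matrices are
uniformly positive definite~\cite[Theorem~1]{TT}.

Their proof follows the value of the Lagrangian at the current primal--dual pair.
Both arguments of this quantity move, and it has no a priori upper bound. The
proof therefore needs one estimate between consecutive primal iterates and another
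between the last iterate and a feasible point, and it carries the error terms of
both to the end.

We follow instead the minimum of the Lagrangian over one fixed compact set. This
depends on the multiplier alone and is bounded above by its very definition. All
that remains is one chain of three inequalities within a single iteration, namely
\eqref{chain} below. Arguing by dual ascent is classical, and we do not claim that
idea. Our contribution is to observe that the ordinary dual function, once
restricted, handles the changing weights and the errors together. It does so even
when the usual dual function is identically $-\infty$.

Section~\ref{sec:alg} recalls PALM, discusses related analyses and states the
theorem. Section~\ref{sec:proof} contains the proof, and Section~\ref{sec:conc}
sums up.

\section{Algorithm and convergence}\label{sec:alg}

This section fixes the setting, which is that of \cite{TT}. Unmarked norms are
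Euclidean (Frobenius for matrices), and $\|u\|_W^2:=\ip{u}{Wu}$. For a closed convex
set $C$, we denote its indicator function by $\delta_C$ and the projection onto it
by $\Pi_C$.

\subsection{Preconditioned ALM}

Algorithm~\ref{alg:PALM} is \cite[Algorithm~2]{TT}, with the slack variable $y$ of
\cite[(14)]{TT} written out. Eliminating $y^{k+1}$ from Step~3 gives the update
of $\mu$ in the form printed there.

\begin{algorithm}[ht]
\caption{PALM for \eqref{SDPG}}\label{alg:PALM}
\begin{algorithmic}
\STATE {\bf Initialization}: $\lambda^1\in\R^m$, $\mu^1\in\R^p$, $\beta_1,\beta_2>0$.
\FOR{$k=1,2,\dots$}
\STATE 1. Select $W^k\in\bS^m$ with $W^k\succ0$.
\STATE 2. Compute $X^{k+1}$ by approximately minimizing, over $X=RR^\top$ with
$R\in\R^{n\times r}$,
\[
f(X)-\ip{\lambda^k}{\cA(X)-b}+\frac{\beta_1}{2}\|\cA(X)-b\|_{W^k}^2
+\frac{\beta_2}{2}\dist\big(\cB(X)-\mu^k/\beta_2,\cP\big)^2 .
\]
\STATE 3. Set $y^{k+1}:=\Pi_\cP\big(\cB(X^{k+1})-\mu^k/\beta_2\big)$ and
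\begin{align*}
\lambda^{k+1}&:=\lambda^k-\beta_1W^k\big(\cA(X^{k+1})-b\big),\\
\mu^{k+1}&:=\mu^k-\beta_2\big(\cB(X^{k+1})-y^{k+1}\big).
\end{align*}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

Rockafellar~\cite{R76} analyzed ALM as the proximal point algorithm on the dual
problem, and Tang and Toh present their proof as an adaptation of his. Variable
metric proximal methods are studied in \cite{BGLS,R23}. The argument closest to
ours is that of Liu, Liu and Ma~\cite[Lemma~3.1 and Theorem~3.4]{LLM}. For a problem
with a bounded domain and a Lagrange multiplier, they sum an inexact ascent
inequality to show that the constraint residuals are square summable. They use the
\emph{augmented} dual function for a fixed scalar penalty; in PALM that function
would change with $W^k$. Andrews, Carpentier and Taylor~\cite{ACT} dispense with
the multiplier. They use the ordinary dual function at the exact proximal points,
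with scalar penalties and errors measured in function value.

Two further precedents deserve mention. Restricting a merit function to a ball in
order to make it finite is a known device; see Nesterov~\cite{N07}. The pattern of
\eqref{chain} also occurs in the ``be the leader'' lemma of Kalai and
Vempala~\cite{KV}. No result from any of these papers is used in our proof.

To state the theorem, put $z:=(X,y)$, $\gamma:=(\lambda,\mu)$,
$\cQ:=\bS^n_+\times\cP$, and
\[
g(z):=f(X)+\delta_\cQ(z),\qquad \cH(z):=\big(\cA(X),\,\cB(X)-y\big),\qquad c:=(b,0).
\]
Then \eqref{SDPG} amounts to minimizing $g(z)$ subject to $\cH(z)=c$. The iterates
are $z^k:=(X^k,y^k)\in\cQ$ for $k\ge2$ and $\gamma^k:=(\lambda^k,\mu^k)$ for $k\ge1$.

\begin{assumption}\label{ass:feas}
Some $z^*\in\cQ$ satisfies $\cH(z^*)=c$.
\end{assumption}

\begin{assumption}\label{ass:sub}
There are numbers $\epsilon_k>0$ with $\sum_{k\ge1}\epsilon_k<\infty$ such that, for
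every $k\ge1$, the set
\begin{equation}\label{subset}
\begin{aligned}
\partial\delta_{\bS^n_+}(X^{k+1})+\nabla f(X^{k+1})
&-\cA^*\big(\lambda^k-\beta_1W^k(\cA(X^{k+1})-b)\big)\\
&+\beta_2\cB^*\big(\cB(X^{k+1})-\mu^k/\beta_2-y^{k+1}\big)
\end{aligned}
\end{equation}
is at distance less than $\epsilon_k$ from the origin.
\end{assumption}

Assumption~\ref{ass:sub} says that $X^{k+1}$ is nearly stationary over $\bS^n_+$ for
the objective in Step~2. It is condition (22) of \cite{TT}, where the $\cA^*$ acting
on the weighted term is missing through a misprint.

\begin{theorem}[{Tang and Toh \cite[Theorem~1]{TT}}]\label{thm}
Let Assumptions~\ref{ass:feas} and~\ref{ass:sub} hold. If $\{z^k\}$ is bounded and
$W^k\succeq\sigma I_m$ for some $\sigma>0$ and all $k$, then
\[
\lim_{k\to\infty}\max\left\{\dist\big(\partial g(z^k)-\cH^*(\gamma^k),0\big),\
\|\cH(z^k)-c\|\right\}=0 .
\]
\end{theorem}

\section{Proof of Theorem~\ref{thm}}\label{sec:proof}

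Let $L(z,\gamma):=g(z)-\ip{\gamma}{\cH(z)-c}$ be the Lagrangian. It is convex in $z$,
and $\partial_zL(z,\gamma)=\partial g(z)-\cH^*(\gamma)$ is the product of the two sets
$\partial\delta_{\bS^n_+}(X)+\nabla f(X)-\cA^*(\lambda)-\cB^*(\mu)$ and
$\partial\delta_\cP(y)+\mu$.

\medskip\noindent{\bf Stationarity.}
This part only rewrites Assumption~\ref{ass:sub}, as in \cite{TT}. At
$(z^{k+1},\gamma^{k+1})$, the first set is \eqref{subset} by Step~3. The second contains
$0$, because $-\mu^{k+1}/\beta_2=u-\Pi_\cP(u)$ with $u=\cB(X^{k+1})-\mu^k/\beta_2$, and
this vector is normal to $\cP$ at $\Pi_\cP(u)=y^{k+1}$. Hence
\begin{equation}\label{stat}
\dist\big(\partial_zL(z^{k+1},\gamma^{k+1}),0\big)<\epsilon_k\to0 .
\end{equation}

\medskip\noindent{\bf Feasibility.}
Let $\Omega$ be the intersection of $\cQ$ with a closed ball, of diameter $D$, that
contains $z^*$ and all $z^k$. Define
\begin{equation}\label{defd}
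d(\gamma):=\min_{z\in\Omega}L(z,\gamma)\ \le\ L(z^*,\gamma)=g(z^*).
\end{equation}
The minimum is finite, since $L(\cdot,\gamma)$ is continuous on the compact set $\Omega$.
With $\alpha:=\min\{\beta_1\sigma,\beta_2\}>0$ and $e^k:=\cH(z^{k+1})-c$, we have for
every $k\ge1$
\begin{equation}\label{chain}
d(\gamma^k)\ \le\ L(z^{k+1},\gamma^k)\ \le\ L(z^{k+1},\gamma^{k+1})-\alpha\|e^k\|^2
\ \le\ d(\gamma^{k+1})+D\epsilon_k-\alpha\|e^k\|^2 .
\end{equation}
The first inequality holds because $z^{k+1}\in\Omega$. The second holds because, by
Step~3, $\ip{\gamma^k-\gamma^{k+1}}{e^k}
=\ip{\operatorname{diag}(\beta_1W^k,\beta_2I_p)\,e^k}{e^k}\ge\alpha\|e^k\|^2$.
For the third, \eqref{stat} gives a subgradient $v$ with $\|v\|<\epsilon_k$, so
$L(z^{k+1},\gamma^{k+1})-L(z,\gamma^{k+1})\le\ip{v}{z^{k+1}-z}\le D\epsilon_k$ for all
$z\in\Omega$.

Summing \eqref{chain} over $k$ and using the bound in \eqref{defd}, we obtain
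\begin{equation}\label{sum}
\alpha\sum_{k\ge1}\|e^k\|^2\ \le\ g(z^*)-d(\gamma^1)+D\sum_{k\ge1}\epsilon_k\ <\ \infty .
\end{equation}
Thus $e^k\to0$, which together with \eqref{stat} proves the theorem. \qed

\medskip
The next two remarks are not needed for the proof.

\begin{remark}
The restriction to $\Omega$ cannot be omitted. Consider
$\min\{2X_{12}:\ X_{11}=0,\ X\in\bS^2_+\}$, with $\cB=0$, $\cP=\{0\}$, $\mu^1=0$ and
$\beta_1=\beta_2=1$. Take
\[
R^k=(2^{-k},-1)^\top,\qquad X^k=R^k(R^k)^\top,\qquad
\lambda^k=-2^k,\qquad W^k=2^{3k+2}.
\]
These obey Step~3, and $\{X^k\}$ is bounded. Moreover,
\[
\nabla f(X^k)-\cA^*(\lambda^k)=\begin{bmatrix}2^k&1\\1&0\end{bmatrix},\qquad
-\begin{bmatrix}2^k&1\\1&2^{-k}\end{bmatrix}\in\partial\delta_{\bS^2_+}(X^k),
\]
so all hypotheses of Theorem~\ref{thm} hold with $\epsilon_k=2^{-k}$. Yet the ordinary
and the augmented dual functions are both identically $-\infty$, as one sees by taking
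$R=(1,-t)^\top$ with $t\to\infty$. An argument based on either of these functions
without restriction therefore does not cover the theorem.
\end{remark}

\begin{remark}
The feasibility argument uses Assumption~\ref{ass:sub} only to make the gaps
$L(z^k,\gamma^k)-d(\gamma^k)$ summable, so it applies to other stopping rules as well.
Let $S^k:=\nabla f(X^k)-\cA^*(\lambda^k)-\cB^*(\mu^k)$ and $M:=\max_{z\in\Omega}\|z\|$.
For $k\ge2$, the convexity of $f$ and $-\mu^k\in\partial\delta_\cP(y^k)$ give
\[
L(z^k,\gamma^k)-d(\gamma^k)\le\max_{(X,y)\in\Omega}\ip{S^k}{X^k-X}
\le|\ip{X^k}{S^k}|+M\|\Pi_{\bS^n_+}(-S^k)\| .
\]
Hence $\cH(z^k)\to c$ still holds if Assumption~\ref{ass:sub} is replaced by the
summability of $|\ip{X^k}{S^k}|$ and $\|\Pi_{\bS^n_+}(-S^k)\|$. These are the numerators
of the complementarity and dual feasibility residuals monitored by the solver
SDPF+~\cite[(26)]{TT}.
\end{remark}

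\section{Conclusion}\label{sec:conc}

We have derived the convergence theorem for PALM from a single ascent inequality for
a restricted dual function. Each hypothesis has one role. Bounded iterates supply the
set $\Omega$, the feasible point bounds $d$ from above, the lower bound on $W^k$
produces the ascent, and summable errors limit the total loss. Consecutive primal
iterates are never compared, and the last iterate needs no separate estimate.

\end{document}
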